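# ON THE SEQUENTIAL EPI-COMPACTNESS OF FUNCTIONS UNDER WEAK CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which separable Banach spaces every sequence of extended real-valued functions has a subsequence that epi-converges for the weak convergence of sequences, approximate recovery sequences being required along further subsequences. Assuming projective determinacy, we prove that this holds exactly when the space contains no bounded dyadic tree with weakly null branches in which every infinite antichain contains an $\ell_1$-sequence. Under $V=L$ this equivalence is false. The other results need no additional axiom. Compactness holds in spaces not containing $\ell_1$ and in $L^1$, and it fails in $C[0,1]$ even for convex functions. If recovery along the whole subsequence is required, compactness still holds in $L^1$, but fails in a space not containing $\ell_1$. We also characterize the spaces in which equi-coercive sequences have subsequences with sequentially lower semicontinuous limits, and we give an application to integral functionals.

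## Introduction

On a second countable space, every sequence of functions has an epi-convergent subsequence (cf. [4], [10]). This theorem lets one assume that a limit exists before identifying it. In infinite dimensions the relevant convergence is often the weak convergence of sequences (see [9] for recent work with sequential limits), and second countability is lost. The standard substitute [10, Chapter 8] assumes that the dual is separable and that the functions are equi-coercive, so that a metric can still be used. In [6], Bagh dispensed with countability assumptions on the space by restricting the functions: an equi-lower semicontinuous family has an epi-convergent subnet.

In this paper the functions are arbitrary, and we look for the exact condition on the *space* that replaces second countability. In [6] the lower limit of a family of sets is the intersection of the upper limits of its subfamilies. We use the sequential form of this definition, so that recovery sequences are required along a subsequence of any given subsequence. A similar use of subsequences appears in [1]. When recovery holds along the whole sequence we speak of *full* epi-convergence. The two notions agree for a metric.

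In Sections 2 and 3 we show that there is a single obstruction to compactness. In a separable Banach space it is a dyadic tree that is weakly null along branches and has no weakly Cauchy antichain. Such a tree always destroys compactness. The converse uses a uniformization hypothesis (U), which follows from projective determinacy. Section 5 shows that some such hypothesis is needed, since the converse fails under $V=L$.

Without (U), we characterize the spaces in which equi-coercive sequences are compact with sequentially lower semicontinuous limits (Section 3). We also decide the question for the spaces not containing $\ell_1$, for $L^1$ and $W^{1,1}$, and for the spaces $C(K)$, all assumed separable (Section 4). For full epi-convergence we obtain sufficient conditions and counterexamples, but not a characterization. The last section treats integral functionals without equi-lower semicontinuity or coercivity.

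## 1. Preliminaries

We write $[L]$ for the set of infinite subsets of $L\subset\mathbb N$, with the topology of $2^{\mathbb N}$. Let $T$ be the tree of finite 0-1 sequences and let $\Delta=2^{\mathbb N}$. The length of a node $t$ is $|t|$, and $t$ *lies on* $\beta\in\Delta$ if $t=\beta|k$ for some $k$. An *antichain* is a set of pairwise incomparable nodes. The space $T\cup\Delta$ has its usual compact metrizable topology, in which nodes are isolated and the extensions of a node form a clopen set. The function
$$h(t)=\sum_{i<|t|}3^{-i}t(i)$$
is continuous on $T\cup\Delta$ and injective on $\Delta$. Hence $|t_k|\to\infty$ and $h(t_k)\to h(\beta)$ imply $t_k\to\beta$.

Let $(X,\rho)$ be a complete separable metric space. A *convergence* $\tau$ on $X$ is a relation $x_k\xrightarrow{\tau}x$ with the following two properties.

(C1) It is preserved by passing to a subsequence and by prefixing finitely many terms.

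(C2) If $x_k\xrightarrow{\tau}x$ and $\rho(x_k,x_k')\to0$, then $x_k'\xrightarrow{\tau}x$.

We call $\tau$ *projective* if it is a projective subset of $X^{\mathbb N}\times X$. Weak convergence $\rightharpoonup$ in a separable real Banach space is coanalytic, hence projective.

For $M\in[\mathbb N]$ and $f_n:X\to\overline{\mathbb R}$, put
$$\operatorname{li}_Mf_n(x)=\inf\{\liminf_k f_{n_k}(y_k):\ n_0<n_1<\cdots\text{ in }M,\ y_k\xrightarrow{\tau}x\},$$
$$\operatorname{ls}_Mf_n(x)=\inf\{\limsup_{n\in M} f_n(y_n):\ (y_n)_{n\in M}\xrightarrow{\tau}x\}.$$
For sets $A_n\subset X$, let $\operatorname{Ls}_MA_n$ be the set of $\tau$-limits of sequences $y_k\in A_{n_k}$ with $n_0<n_1<\cdots$ in $M$. Let $\operatorname{Li}_MA_n$ be the set of $\tau$-limits of sequences $(y_n)_{n\in M}$ with $y_n\in A_n$ for all large $n$.

**Definition 1.1.** The sequence $f_n$ *epi-converges* to $f$ along $M$ if $\operatorname{li}_Nf_n=f$ for every $N\in[M]$. It *fully epi-converges* to $f$ along $M$ if $\operatorname{li}_Mf_n=\operatorname{ls}_Mf_n=f$. The space is *(fully) epi-compact* if every sequence of functions (fully) epi-converges along some $M$. For weak convergence we add the word *weakly*.

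Thus epi-convergence along $M$ consists of the usual liminf inequality together with the following condition:
$$\forall x,\ \forall r>f(x),\ \forall N\in[M],\ \ \exists\, n_0<n_1<\cdots\text{ in }N,\ \exists\, y_k\xrightarrow{\tau}x:\quad f_{n_k}(y_k)<r.\tag{1.1}$$
Full epi-convergence implies epi-convergence. The usual proof shows that epi-convergence is enough for $\tau$-limits of minimizers to be minimizers.

Similarly, we say that $A_n$ *converges* along $M$ if $\operatorname{Ls}_NA_n=\operatorname{Ls}_MA_n$ for all $N\in[M]$. It *fully converges* if $\operatorname{Li}_MA_n=\operatorname{Ls}_MA_n$.

**Lemma 1.2.** *$X$ is (fully) epi-compact if and only if every sequence of sets (fully) converges along some $M$.*

**Proof.** For one direction, use the indicator functions $\delta_{A_n}$, equal to $0$ on $A_n$ and $+\infty$ elsewhere. For the other, diagonalize over $r\in\mathbb Q$ and use
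$$\operatorname{li}_Mf_n(x)=\inf\{r\in\mathbb Q:\ x\in\operatorname{Ls}_M\{f_n<r\}\},\tag{1.2}$$
together with the same formula for $\operatorname{ls}$ and $\operatorname{Li}$. $\square$

The next lemma is the classical selection argument.

**Lemma 1.3.** *Let $F_i(M)$, for $i\in\mathbb N$ and $M\in[\mathbb N]$, be $\rho$-closed sets such that $F_i(N)\subset F_i(M)$ whenever $N\setminus M$ is finite. Then there is $M$ such that $F_i(N)=F_i(M)$ for all $i$ and all $N\in[M]$.*

**Proof.** Enumerate the pairs $(i,V)$ with $V$ in a countable base. At the step $(i,V)$, shrink the current infinite set so that its $F_i$ misses $V$, if this is possible. Let $M$ be almost contained in all the sets obtained. If $V$ misses $F_i(N)$ for some $N\in[M]$, then the shrinking was possible, so $V$ misses $F_i(M)$. $\square$

Sequential upper limits need not be closed, so Lemma 1.3 does not apply to them in general.

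We shall use three known theorems. A subset of a Banach space is *weakly precompact* if every sequence in it has a weakly Cauchy subsequence.

**Theorem 1.4.** [19], [20], [8] *Let $X$ be a separable Banach space. A bounded sequence with no weakly Cauchy subsequence has a subsequence equivalent to the basis of $\ell_1$. If $W\subset X$ is weakly precompact, then so is its closed absolutely convex hull, and every point of the weak closure of $W$ is the weak limit of a sequence in $W$.*

**Theorem 1.5.** [22] *If $\mathcal A\subset[L]$ is analytic, there is $L'\in[L]$ such that $[L']\subset\mathcal A$ or $[L']\cap\mathcal A=\emptyset$.*

A *copy* of $T$ is the image of an injection $T\to T$ that preserves and reflects extension, lexicographic order and equality of lengths. Write $s\wedge t$ for the longest common initial segment of $s$ and $t$. An infinite antichain $(t_k)$ is *increasing* (*decreasing*) if it is so lexicographically, its lengths strictly increase, and $|t_k|\le|t_l\wedge t_m|$ for $k<l<m$.

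**Theorem 1.6.** [3, Section 3, Lemma 8 and Theorem 10] *Every infinite antichain has an increasing or a decreasing subsequence. If $S$ is a copy of $T$ and $\mathcal A$ is an analytic set of increasing antichains of $S$, there is a copy $S'\subset S$ whose increasing antichains are all in $\mathcal A$ or all outside $\mathcal A$. The same holds for decreasing antichains.*

Finally, we state our set-theoretic hypothesis.

**(U)** *If $Z$ is Polish and $R\subset[\mathbb N]\times Z$ is projective with all sections $R_M$ nonempty, then there are $L\in[\mathbb N]$ and a continuous map $[L]\to Z$ whose graph lies in $R$.*

Projective determinacy implies (U). Indeed, it gives projective uniformization [17] and the Ramsey property of projective sets [12], and a standard fusion makes the uniformizing map continuous on some $[L]$. The hypothesis also holds after the Lévy collapse of an inaccessible cardinal [15]. It is used only in Theorems 2.3 and 3.2.

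## 2. The compactness of sequential epi-convergence

A *Cantor tree* in $(X,\tau)$ consists of points $y_t$, $t\in T$, and a $\rho$-continuous map $\beta\mapsto x_\beta$ on $\Delta$ such that, for every $\beta$:

(T1) $y_{\beta|k}\xrightarrow{\tau}x_\beta$;

(T2) if $|t_0|<|t_1|<\cdots$ and no $t_k$ lies on $\beta$, then $y_{t_k}$ does not $\tau$-converge to $x_\beta$.

**Proposition 2.1.** *If $X$ contains a Cantor tree, then the finite sets*
$$A_n=\{y_t:\ |t|=n+1,\ t(n)=0\}$$
*converge along no $M$.*

**Proof.** Choose $\beta$ such that both sets $M_i=\{n\in M:\beta(n)=i\}$ are infinite. Then $x_\beta\in\operatorname{Ls}_{M_0}A_n$ by (T1), and $x_\beta\notin\operatorname{Ls}_{M_1}A_n$ by (T2). $\square$

For the converse, fix a sequence of sets $A_n$. A *witness* for $M$ is a triple
$$(x,(y_n),c)\in X\times X^{\mathbb N}\times\{0,1,2\}^{\mathbb N}$$
such that the sets $M_i=\{n\in M:c(n)=i\}$, $i=0,1$, are infinite and
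$$y_n\in A_n\ \ (n\in M_0),\qquad (y_n)_{n\in M_0}\xrightarrow{\tau}x,\qquad x\notin\operatorname{Ls}_{M_1}A_n .$$
We call $c(n)$ the colour of $n$. The point of the next proof is that one integer can be given colour $0$ in one set $M$ and colour $1$ in finitely many others, by padding these sets beforehand.

**Lemma 2.2.** *Suppose that every $M\in[L]$ has a witness $(x^M,(y_n^M),c^M)$ that depends continuously on $M$. Then $X$ contains a Cantor tree.*

**Proof.** We first shrink $L$ so that the colour of an element of $M$ depends only on its predecessors in $M$. Suppose $l_0<\dots<l_{j-1}$ and an infinite subset of $L$ above them have been chosen. By Theorem 1.5, this subset contains an infinite $L_j$ such that, for each $u\subset\{l_0,\dots,l_{j-1}\}$, the continuous map $N\mapsto c^{u\cup N}(\min N)$ is constant on $[L_j]$. Put $l_j=\min L_j$ and continue with $L_j\setminus\{l_j\}$. Replacing $L$ by $\{l_j:j\in\mathbb N\}$, we obtain a function $\kappa$ on the finite subsets of $L$ such that
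$$c^M(n)=\kappa(M\cap[0,n))\qquad(M\in[L],\ n\in M).\tag{2.1}$$

In this proof, *extending* a finite set means adding larger elements of $L$. For $i=0,1$, every finite $u\subset L$ has an extension $v$ with $\kappa(v)=i$. Indeed, take $M\in[L]$ beginning with $u$, take $n\in M$ of colour $i$ above $u$, and let $v=M\cap[0,n)$.

We now construct finite sets $u_s$, integers $n_s$ and points $y_s$ by induction on $k=|s|$. For each $s$ of length $k$, start with $v_s=u_{s|k-1}$, or with $v_\emptyset=\emptyset$ if $k=0$. Treat the nodes $t$ of length $k$ one after another, as follows.

(a) Extend all the sets $v_s$ so that $\kappa(v_t)=0$ and $\kappa(v_s)=1$ for $s\ne t$.

(b) Choose $n_t\in L$ above all these sets, and add it to each of them.

When all $t$ have been treated, choose for each $s$ a set $M\in[L]$ beginning with $v_s$, and put $y_s=y^M_{n_s}$. By (2.1), $y_s\in A_{n_s}$. By continuity, $M$ has a finite initial segment $u_s$ extending $v_s$ such that
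$$\rho(y^{M'}_{n_s},y_s)<2^{-k}\quad\text{for all }M'\in[L]\text{ beginning with }u_s.\tag{2.2}$$
This completes the induction. Note that $|s|<|t|$ implies $n_s<n_t$.

For $\beta\in\Delta$, let $M(\beta)=\bigcup_ku_{\beta|k}$ and $x_\beta=x^{M(\beta)}$. Both depend continuously on $\beta$. Every $n_t$ belongs to $M(\beta)$. By (a) and (2.1), its colour there is $0$ if $t$ lies on $\beta$, and $1$ otherwise. Hence $y^{M(\beta)}_{n_{\beta|k}}\xrightarrow{\tau}x_\beta$, and (T1) follows from (2.2) and (C2). If no $t_k$ lies on $\beta$, then $y_{t_k}\in A_{n_{t_k}}$ with all $n_{t_k}$ of colour $1$. The last property of a witness gives (T2). $\square$

**Theorem 2.3.** *Assume (U). Let $\tau$ be a projective convergence on a complete separable metric space $X$. Then $X$ is epi-compact if and only if it contains no Cantor tree.*

**Proof.** One direction is Proposition 2.1. Suppose $X$ is not epi-compact. By Lemma 1.2, some sequence $A_n$ converges along no $M$. By (C2), we may replace the sets by their $\rho$-closures. The relation "is a witness for" is then projective.

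For each $M$ there are $M_1\in[M]$ and $x\in\operatorname{Ls}_MA_n\setminus\operatorname{Ls}_{M_1}A_n$. A sequence showing that $x\in\operatorname{Ls}_MA_n$ has only finitely many indices in $M_1$. Dropping them gives a witness for $M$. Now apply (U) and Lemma 2.2. $\square$

## 3. The case of weak convergence

From now on $X$ is a separable Banach space and $\tau$ is weak convergence.

A *critical tree* is a bounded family $(z_t)_{t\in T}$ in $X$ such that $z_{\beta|k}\rightharpoonup0$ for every $\beta\in\Delta$, while $(z_{t_k})$ is weakly Cauchy for no infinite antichain $(t_k)$. By Theorem 1.4, the last condition says that every infinite antichain contains an $\ell_1$-sequence.

**Proposition 3.1.** *$X$ contains a Cantor tree if and only if it contains a critical tree. In that case it contains a bounded Cantor tree.*

**Proof.** Let $(z_t)$ be a critical tree. Fix $v\ne0$ and put $y_t=z_t+h(t)v$ and $x_\beta=h(\beta)v$. Then (T1) holds. Suppose that $y_{t_k}\rightharpoonup x_\beta$ with $t_k$ as in (T2). We may assume that $t_k\to\gamma\in\Delta$ and that $(t_k)$ is a chain or an antichain. Since $z_{t_k}\rightharpoonup(h(\beta)-h(\gamma))v$, it is a chain, and so it lies on $\gamma$. Then $z_{t_k}\rightharpoonup0$, so $\gamma=\beta$, a contradiction.

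Conversely, given a Cantor tree, put $z_t=y_t-x_{t00\cdots}$. The branches are weakly null, by (T1) and continuity. No infinite antichain is weakly null. Otherwise it would have a subsequence $t_k\to\beta$ with increasing lengths and no term on $\beta$, and then $y_{t_k}\rightharpoonup x_\beta$, contrary to (T2).

The closed sets $\{\beta:\sup_k\|z_{\beta|k}\|\le m\}$ cover $\Delta$. By Baire's theorem, $(z_t)$ is bounded on the extensions of some node. These extensions form a copy of $T$.

The property "$(z_{t_k})$ is not weakly Cauchy" is analytic. Applying Theorem 1.6 twice inside that copy, we get a copy $S$ on which this property is constant on increasing antichains and constant on decreasing ones. We show that it holds in both cases.

Suppose all increasing antichains of $S$ are weakly Cauchy, and fix one, $(t_k)$. It is not weakly null, so $\varphi(z_{t_k})\to a\ne0$ for some $\varphi\in X^*$. Choose $k_0<k_1<\cdots$ and $s_j\in S$ extending $t_{k_j}$ such that
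$$s_j=t_{k_j}\ \ (j\text{ odd}),\qquad|\varphi(z_{s_j})|<|a|/2\ \ (j\text{ even}),\qquad|s_j|\le|t_{k_{j+1}-1}|.$$
This is possible because branches are weakly null. Then $(s_j)$ is an increasing antichain of $S$ that is not weakly Cauchy, a contradiction. The decreasing case is identical. By the first assertion of Theorem 1.6, $(z_t)_{t\in S}$ is a critical tree. $\square$

We can now state the main result.

**Theorem 3.2.** *Assume (U). For a separable Banach space $X$, the following are equivalent.*

*(i) Every sequence of functions $X\to\overline{\mathbb R}$ has a weakly epi-convergent subsequence.*

*(ii) Every sequence of indicator functions of uniformly bounded finite sets has one.*

*(iii) $X$ contains no critical tree.*

*The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) do not require (U).*

**Proof.** Propositions 2.1 and 3.1 give (ii)$\Rightarrow$(iii). Theorem 2.3 and Proposition 3.1 give (iii)$\Rightarrow$(i). $\square$

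The limit in Theorem 3.2 need not be lower semicontinuous. For equi-coercive sequences, requiring this leads to a simpler obstruction, and (U) is not needed. Here $f_n$ is *equi-coercive* if $\bigcup_n\{f_n<r\}$ is bounded for every real $r$.

A *critical fan* is a bounded array $(z_{j,i})$ such that $z_{j,i}\rightharpoonup0$ as $i\to\infty$ for each $j$, while no *diagonal* $(z_{j_k,i_k})$, with $j_0<j_1<\cdots$ and $i_k$ arbitrary, is weakly Cauchy.

**Theorem 3.3.** *For a separable Banach space $X$, the following are equivalent.*

*(i) Every equi-coercive sequence has a subsequence that weakly epi-converges to a weakly sequentially lower semicontinuous function $f$.*

*(ii) $X$ contains no critical fan.*

*In that case, for equi-coercive sequences, one can take $f_{n_k}(y_k)\to f(x)$ in (1.1).*

**Proof.** Given a critical fan and $v\ne0$, let $A_n=\{z_{j,n}+2^{-j}v:j\le n\}$. For every $M$, the set $\operatorname{Ls}_MA_n$ contains all the points $2^{-j}v$. It does not contain $0$, since that would give a weakly null diagonal. So (i) fails for $\delta_{A_n}$.

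Assume (ii). We claim that every bounded array with weakly null rows has a weakly null diagonal with $i_k\to\infty$. Associate a diagonal with each infinite set $\{j_0<i_0<j_1<i_1<\cdots\}$. By Theorem 1.5, there is $L$ such that either all or none of the diagonals coming from $[L]$ are weakly Cauchy. In the second case the rows $(z_{j,i})_{i\in L,\,i>j}$, $j\in L$, would form a critical fan. So all are weakly Cauchy. Suppose some $\varphi\in X^*$ had a limit $a\ne0$ along one of them. Alternating its pairs with pairs from $L$ for which $|\varphi(z_{j,i})|<|a|/2$ would give one that is not weakly Cauchy. This proves the claim.

Let $f_n$ be equi-coercive. Suppose that $x^j\rightharpoonup x$ and $x^j\in\operatorname{Ls}_N\{f_n<r_j\}$, where $\sup r_j<\infty$. Choose $y^j_i\rightharpoonup x^j$ with $f_{n(j,i)}(y^j_i)<r_j$ and $n(j,i)\in N$ strictly increasing in $i$. The claim, applied to $y^j_i-x^j$, gives
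$$y^{j_k}_{i_k}\rightharpoonup x,\qquad j_k\to\infty,\qquad n(j_k,i_k)\to\infty.\tag{3.1}$$
Taking $r_j=r$, we see that $\operatorname{Ls}_N\{f_n<r\}$ is weakly sequentially closed, and hence norm closed. By Lemma 1.3 and (1.2), $f_n$ epi-converges along some $M$ to a function $f$. The sets
$$\{f\le a\}=\bigcap_{r>a}\operatorname{Ls}_M\{f_n<r\}$$
are weakly sequentially closed, which proves (i). The last assertion is trivial if $f(x)=+\infty$. Otherwise, use (3.1) with $x^j=x$ and $r_j\downarrow f(x)$. $\square$

**Remark.** A critical tree contains the critical fan $(z_{0^j10^i})$. The space $L^1[0,1]$ contains the critical fan $2^{j+1}r_i1_{[2^{-j-1},2^{-j}]}$, where $r_i$ are the Rademacher functions. It contains no critical tree, by Corollary 4.2 below.

## 4. Epi-compactness of some classical spaces

The following criterion does not use (U). Its second hypothesis is a sequential form of the countable network condition defining Michael's $\aleph_0$-spaces [16].

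**Theorem 4.1.** *Let $\mathcal S$ be a countable family of subsets of a separable Banach space $X$. Suppose that whenever $y_k\rightharpoonup x$, there are $S_0\supset S_1\supset\cdots$ in $\mathcal S$, each containing all but finitely many $y_k$, such that every sequence $x_j\in S_j$ has a weakly Cauchy subsequence. Then $X$ is weakly epi-compact.*

*If the $S_j$ can always be chosen so that every sequence $x_j\in S_j$ converges weakly to $x$, then $X$ is fully weakly epi-compact.*

**Proof.** Given sets $A_n$, apply Lemma 1.3 to the norm closures $F_S(M)$ of $\operatorname{Ls}_M(A_n\cap S)$, $S\in\mathcal S$. Let $M$ be the resulting set. Take $N\in[M]$ and $x\in\operatorname{Ls}_MA_n$, and let $(S_j)$ correspond to a sequence showing this membership.

Then $x\in F_{S_j}(M)=F_{S_j}(N)$. So there are points $x^j$ with $\|x^j-x\|<2^{-j}$, and points $y^j_i\in A_{n(j,i)}\cap S_j$ with $n(j,i)\in N$ increasing in $i$, such that $y^j_i\rightharpoonup x^j$. Consider
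$$W=\{(y^j_i,2^{-n(j,i)}):i,j\in\mathbb N\}\subset X\times\mathbb R.$$
A sequence in $W$ has a subsequence on which $j$ is constant or strictly increasing. In both cases there is a further weakly Cauchy subsequence. So $W$ is weakly precompact, and $(x,0)$ is in its weak closure. By Theorem 1.4, a sequence in $W$ converges weakly to $(x,0)$. Its indices $n(j,i)$ tend to infinity, so $x\in\operatorname{Ls}_NA_n$.

For the second assertion, choose $M$ so that each $S\in\mathcal S$ meets $A_n$ either for finitely many $n\in M$ or for all but finitely many. Let $x\in\operatorname{Ls}_MA_n$ and take $(S_j)$ as before. Each $S_j$ meets $A_n$ for all large $n\in M$. So for large $n\in M$ we can choose $y_n\in A_n\cap S_{j(n)}$ with $j(n)\to\infty$. Every subsequence of $(y_n)$ has a further subsequence whose $j$-th term lies in $S_j$. Hence $y_n\rightharpoonup x$ and $x\in\operatorname{Li}_MA_n$. Lemma 1.2 completes the proof. $\square$

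Recall from [21] that $X$ is *strongly weakly compactly generated* if there is a weakly compact $K$ such that, for each $\varepsilon>0$, every weakly compact set lies in some $mK+\varepsilon B_X$.

**Corollary 4.2.** *Let $X$ and $E$ be separable Banach spaces, and let $\mu$ be a probability measure with $L^1(\mu)$ separable.*

*(i) If $X$ does not contain $\ell_1$, then $X$ is weakly epi-compact.*

*(ii) If $X^*$ is separable, or $X$ is strongly weakly compactly generated, then $X$ is fully weakly epi-compact.*

*(iii) If $E$ does not contain $\ell_1$, then $L^1(\mu;E)$ is weakly epi-compact. It is fully so if $E^*$ is separable.*

**Proof.** For (i), let $\mathcal S$ consist of the balls $mB_X$ and use Theorem 1.4.

In the other cases, fix a countable separating set $\Phi$ of functionals and a countable base for the metrizable topology it generates. Let $\mathcal S$ consist of the finite intersections of these basic sets and the additional sets listed below. Given $y_k\rightharpoonup x$, we always include in $S_j$ the first $j$ basic neighbourhoods of $x$. Thus $\varphi(x_j)\to\varphi(x)$ for $\varphi\in\Phi$ whenever $x_j\in S_j$.

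If $X^*$ is separable, take $\Phi$ dense and add the balls $mB_X$.

If $K$ strongly generates $X$, add the sets $mK+2^{-i}B_X$. For each $i$, choose one that contains all $y_k$, and include it in the intersection defining $S_j$ for $j\ge i$. Then $(x_j)$ is relatively weakly compact by Grothendieck's criterion, so $x_j\rightharpoonup x$.

For (iii), use in the same way the sets $\{u:\int(\|u\|-m)^+d\mu\le2^{-i}\}$. This is possible because weakly convergent sequences are uniformly integrable, and it makes $(x_j)$ uniformly integrable. If $E$ does not contain $\ell_1$, uniformly integrable bounded subsets of $L^1(\mu;E)$ are weakly precompact [7].

If $E^*$ is separable, the dual of $L^1(\mu;E)$ is $L^\infty(\mu;E^*)$. Take for $\Phi$ the functionals $1_Ae^*$, with $A$ and $e^*$ ranging over countable dense families. Every element of the dual is a limit in measure of uniformly bounded linear combinations of these. Uniform integrability then gives $x_j\rightharpoonup x$. $\square$

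Both compactness properties pass to closed subspaces. In particular, $W^{1,1}(\Omega)$ is fully weakly epi-compact for every open $\Omega\subset\mathbb R^d$.

**Example 4.3.** Let $K\subset\{0,1\}^T$ be the compact set of all antichains, and let $z_t\in C(K)$ be the coordinate functions. Along a branch they tend to $0$ pointwise, hence weakly. Along an infinite antichain $(t_k)$ they oscillate at the point $\{t_{2k}:k\in\mathbb N\}$. So $(z_t)$ is a critical tree.

Convexity does not restore compactness. In $C(K)\times\mathbb R^2$, consider the polytopes
$$A_n=\operatorname{conv}\{(z_t,h(t),h(t)^2):\ |t|=n+1,\ t(n)=0\}.$$
Given $M$, take $\beta,M_0,M_1$ as in Proposition 2.1. Then $x=(0,h(\beta),h(\beta)^2)$ belongs to $\operatorname{Ls}_{M_0}A_n$.

Suppose $x$ is the weak limit of points of $A_{n_k}$, $n_k\in M_1$, with weights $\lambda^k_t$. Then $\sum_t\lambda_t^k(h(t)-h(\beta))^2\to0$. After passing to a subsequence, the set $a_k$ of nodes in the support of $\lambda^k$ that extend $\beta|(n_{k-1}+1)$ has weight at least $1/2$, for all $k\ge1$. No node of $a_k$ lies on $\beta$, so $a=\bigcup_ka_k$ is an antichain. But $\sum_t\lambda^k_tz_t(a)\ge1/2$, a contradiction.

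By the Banach–Mazur theorem, $C[0,1]$ therefore contains a bounded sequence of polytopes with no weakly convergent subsequence.

**Corollary 4.4.** *For $K$ compact metrizable, $C(K)$ is weakly epi-compact if and only if $K$ is countable. A separable Banach space does not contain $\ell_1$ if and only if all its quotients are weakly epi-compact.*

**Proof.** If $K$ is countable, $C(K)^*$ is separable. Otherwise $C(K)$ contains $C[0,1]$. Quotients of a space not containing $\ell_1$ do not contain $\ell_1$, whereas a separable space containing $\ell_1$ has $C[0,1]$ as a quotient [18]. Apply Corollary 4.2 and Example 4.3. $\square$

The next theorem shows that the word "fully" cannot be added in Theorem 3.2 or in Corollary 4.2(i). The construction was suggested by the Krawczyk trees described in [3].

**Theorem 4.5.** *There is a separable Banach space that does not contain $\ell_1$ and is not fully weakly epi-compact. The failure occurs for uniformly bounded finite sets.*

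**Proof.** Partition $\mathbb N$ into infinite sets $Z_p$, indexed by the finite sequences $p$ of nodes, including the empty one. For $s\in T\cup\Delta$, say that $n$ *has label $p$ in $s$* if $s(n)=1$ and $\#\{i<n:s(i)=1\}\in Z_p$. This depends only on $s|(n+1)$.

A *play* is a finite or infinite sequence of nodes $s_0,s_1,\dots$, of lengths $n_0<n_1<\cdots$, such that for all indices $i<j$,
$$s_j|(n_i+1)=s_{i+1}|(n_i+1),\qquad n_i\text{ has label }(s_0,\dots,s_{i-1})\text{ in }s_j.$$
The plays, including the empty one, form a compact subset $K$ of $\{0,1\}^T$. An infinite play converges to a point $\beta\in\Delta$ in which each $n_i$ has label $(s_0,\dots,s_{i-1})$. Two plays with infinitely many common nodes have the same limit. Each common node then has the same predecessors in both, so the plays are equal.

Let $z_s\in C(K)$ be the coordinate functions, and take a sequence of distinct nodes. If no play contains infinitely many of them, the functions $z_s$ tend to $0$ pointwise. Otherwise a subsequence tends pointwise to the characteristic function of a single play. So $\{z_s:s\in T\}$ is weakly precompact, and so is its closed absolutely convex hull $W$.

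By [11, Lemma 1], there are a Banach space $Y$ and an operator $J:Y\to C(K)$ such that $J^{**}$ is injective and
$$W\subset J(B_Y)\subset2^mW+2^{1-m}B_{C(K)}\qquad(m\ge1).$$
A diagonal argument shows that $J(B_Y)$ is weakly precompact. Since $J^*$ has dense range, a bounded sequence in $Y$ is weakly Cauchy, or weakly null, exactly when its image is. So $Y$ does not contain $\ell_1$. Regard the $z_s$ as elements of $B_Y$, and let $Y_0$ be their closed span. In $Y_0\times\mathbb R$, put
$$A_n=\{(z_s,h(s)):|s|=n\}.$$

Given $M$, let $\beta$ be its characteristic function and let $x=(0,h(\beta))$. Each label occurs in $\beta$ at infinitely many $n\in M$. Consider the nodes $\beta|n$ for which $n$ has the empty label. A play containing infinitely many of them would have limit $\beta$, but then only its first node could be of this kind. Hence the corresponding $z_{\beta|n}$ are weakly null, and $x\in\operatorname{Ls}_MA_n$.

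Suppose that $(z_{s(n)},h(s(n)))\rightharpoonup x$ along all large $n\in M$, where $|s(n)|=n$. Then $s(n)\to\beta$. Choose $n_0<n_1<\cdots$ in $M$ so that $n_i$ has label $(s(n_0),\dots,s(n_{i-1}))$ in $\beta$ and, for $i\ge1$, $s(n_i)$ extends $\beta|(n_{i-1}+1)$. The nodes $s(n_i)$ form a play at which all $z_{s(n_i)}$ equal $1$. This is a contradiction, so $x\notin\operatorname{Li}_MA_n$. $\square$

## 5. The role of the hypothesis (U)

We now show that Theorem 3.2 cannot be proved in ZFC, if ZFC is consistent. Coanalytic sets were used in [5] to build unconditional bases with unusual weakly null subsequences. Our building blocks are the Tsirelson-type norms of [2], whose dependence on a parameter was exploited in [14]. For standard descriptive set theory we refer to [13].

Let $C\subset\Delta$ be a coanalytic set with no perfect subset. Write $\Delta\setminus C$ as the projection of a closed set $F\subset\Delta\times[\mathbb N]$. For $\gamma\in\Delta$, let $\mathcal M_\gamma$ consist of $\emptyset$ and the finite sets $a\subset\mathbb N$ such that
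$$a\subset N\quad\text{and}\quad\gamma'|\max a=\gamma|\max a\qquad\text{for some }(\gamma',N)\in F.$$
This family is closed under subsets. Intervals $E_1,\dots,E_r$ of $\mathbb N$ are *$\gamma$-admissible* if
$$m_1\le E_1<m_2\le E_2<\dots<m_r\le E_r$$
for some $\{m_1,\dots,m_r\}\in\mathcal M_\gamma$. Let $|\cdot|_\gamma$ be the least norm on $c_{00}(\mathbb N)$ such that
$$|x|_\gamma=\max\Big\{\|x\|_\infty,\ \tfrac12\sup\sum_j|E_jx|_\gamma\Big\}.$$
Here the supremum is over $\gamma$-admissible families, and $Ex$ is the restriction of $x$ to $E$. This norm is 1-unconditional. If $x$ is supported in $[0,n]$, then $|x|_\gamma$ depends only on $\gamma|n$. So for a vector $x=\sum x_ne_{\gamma|n}\in c_{00}(T)$ supported on a chain, we may define $|x|=|(x_n)|_\gamma$.

Let $X_C$ be the completion of $c_{00}(T)$ under
$$\|x\|=\inf\Big\{\sum_i|x^i|:\ x=\sum_ix^i,\ \text{each }x^i\text{ supported on a chain}\Big\}.$$
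The basis $(e_t)$ is normalized and 1-unconditional. The norm of a functional can be computed on vectors supported on chains. In particular, the characteristic function of a nonempty antichain is a functional of norm one.

Let $P_\gamma$ be the coordinate projection onto the nodes lying on $\gamma$. Since $|P_\gamma x|\le\|x\|$, we have $\|x\|=|x|$ on chains.

**Lemma 5.1.** *If $\gamma\in C$, the basis $(e_{\gamma|n})$ of $P_\gamma X_C$ is shrinking. In particular it is weakly null, and $P_\gamma X_C$ has a separable dual.*

**Proof.** First, $\mathcal M_\gamma$ is compact. Otherwise there is an infinite set all of whose finite initial segments belong to $\mathcal M_\gamma$. The corresponding pairs in $F$ then accumulate at a pair $(\gamma,N)$ with $N$ infinite. This pair is in $F$, contrary to $\gamma\in C$.

Let $(x_i)$ be a block sequence in the unit ball, supported in intervals $I_0<I_1<\cdots$. The characteristic functions of the sets $\{a:a\cap I_i\ne\emptyset\}$ are continuous and pointwise null on $\mathcal M_\gamma$. Apply Mazur's theorem twice, with disjoint supports, and average. We get convex weights $\lambda_i\le1/2$ with
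$$\sum\{\lambda_i:a\cap I_i\ne\emptyset\}\le1/4\qquad(a\in\mathcal M_\gamma).$$
Let $(E_j)$ be admissible by means of $a$. If $I_i$ misses $a$, it meets at most one $E_j$, so $\frac12\sum_j|E_jx_i|\le\frac12$. For the other $i$ this quantity is at most $1$. Hence $|\sum\lambda_ix_i|\le3/4$.

By iteration, every bounded block sequence has convex combinations of arbitrarily small norm. Since this also applies to its subsequences, it is weakly null. $\square$

**Lemma 5.2.** *If $u_m\rightharpoonup0$ in $X_C$ and $\|P_\gamma u_m\|\to0$ for every $\gamma\in C$, then $\|u_m\|\to0$.*

**Proof.** Suppose not. After passing to a subsequence, perturbing and normalizing, we may assume that $\|u_m\|=1$ and that the nodes in $\operatorname{supp}u_m$ have lengths in finite intervals $I_0<I_1<\cdots$. Choose functionals $g_m$ of norm one with $g_m(u_m)=1$ and $g_m(t)u_m(t)\ge0$ for all $t$.

The formula $\nu_m(\{t\})=g_m(t)u_m(t)$ defines probability measures on $T\cup\Delta$. We may assume that they converge weakly to a probability $\nu$, which is carried by $\Delta$.

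For $Q\subset\Delta$, let $U(Q,l)$ be the clopen set of extensions of the nodes $\gamma|l$, $\gamma\in Q$. In each of two cases we pass to a further subsequence and define sets $D_m\subset\operatorname{supp}u_m$, $m\ge1$, with $\inf_m\nu_m(D_m)>0$. We write $l_m=\max I_{m-1}$ for that subsequence. It suffices to show that
$$g=\sum_m1_{D_m}g_m$$
is a bounded functional, because $g(u_m)=\nu_m(D_m)$ then contradicts $u_m\rightharpoonup0$.

*Case 1: $\nu(\{\gamma\})>0$ for some $\gamma\in C$.* The nodes on $\gamma$ have $\nu_m$-measure $g_m(P_\gamma u_m)\to0$. Let $D_m$ consist of the nodes of $\operatorname{supp}u_m\cap U(\{\gamma\},l_m)$ that do not lie on $\gamma$. We can choose the subsequence inductively so that $\nu_m(D_m)>\nu(\{\gamma\})/2$. A chain meets at most one $D_m$, so $\|g\|\le1$.

*Case 2: $\nu$ has no atom in $C$.* The set $C$ is measurable and its compact subsets are countable, so $\nu(C)=0$. By Choquet's capacitability theorem, there is a compact $F_0\subset F$ whose projection $Q$ has $\nu(Q)>0$. By compactness, for each $l$ there is $l'$ such that $N$ meets $(l,l']$ whenever $(\gamma',N)\in F_0$.

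Put $D_m=\operatorname{supp}u_m\cap U(Q,l_m)$. Choose the subsequence inductively so that $\nu_m(D_m)>\nu(Q)/2$ and every such $N$ meets $(l_m,\min I_m]$.

Let $x$ be finitely supported on a branch $\gamma$, with $|x|\le1$ and $g(x)\neq0$. Let $r$ be the largest index such that $\operatorname{supp}x$ meets $D_r$. Then $\gamma|l_r=\gamma'|l_r$ for some $(\gamma',N)\in F_0$. Hence $I_1,\dots,I_{r-1}$ are $\gamma$-admissible, and
$$|g(x)|\le\sum_{m=1}^{r-1}|I_mx|+|I_rx|\le3.$$
So $\|g\|\le3$. $\square$

**Proposition 5.3.** *$X_C$ contains no critical tree.*

**Proof.** Let $(z_t)$ be a bounded family with weakly null branches. The map $\gamma\mapsto\|P_\gamma z\|$ is continuous for each $z$. Hence the set
$$\Gamma=\{\gamma:\ \limsup_k\|P_\gamma z_{\beta|k}\|>0\text{ for some }\beta\}$$
is analytic. If $\gamma\notin C$, then $P_{\gamma'}P_\gamma$ has finite rank for all $\gamma'\in C$, and Lemma 5.2 gives $\|P_\gamma z_{\beta|k}\|\to0$. So $\Gamma\subset C$, and the perfect set theorem shows that $\Gamma$ is countable.

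Write $\Gamma$ as an increasing union of finite sets $\Gamma_m$. Let $R_m$ be the coordinate projection onto the nodes that lie on no element of $\Gamma_m$. We claim that
$$\forall\beta,\ \forall\varepsilon>0,\ \exists m,\ \forall k\ge m:\quad\|R_mz_{\beta|k}\|\le\varepsilon.\tag{5.1}$$
Otherwise there are $k_m\ge m$ such that $u_m=R_mz_{\beta|k_m}$ has norm greater than $\varepsilon$. For $g\in X_C^*$, the map $z\mapsto(g(t)z(t))_t$ is a bounded operator into $\ell_1(T)$. Schur's theorem gives
$$|g(u_m)|\le\sum_t|g(t)z_{\beta|k_m}(t)|\to0,$$
so $u_m\rightharpoonup0$. Moreover, $\|P_\gamma u_m\|\to0$ for $\gamma\notin\Gamma$, and $P_\gamma u_m$ is eventually zero for $\gamma\in\Gamma$. This contradicts Lemma 5.2.

For fixed $\varepsilon$ and $m$, the condition in (5.1) is closed in $\beta$. By Baire's theorem, we can choose nodes $s_j$ and integers $m_j$ such that $s_{j+1}$ extends $s_j0$ and $\|R_{m_j}z_t\|\le2^{-j}$ for all $t$ extending $s_j$. The nodes $t_j=s_j1$ form an antichain.

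For $i\ge j$, the vector $z_{t_i}$ is within $2^{-j}$ of $(I-R_{m_j})z_{t_i}$. By Lemma 5.1, the range of $I-R_{m_j}$ has a separable dual. A diagonal argument therefore gives a weakly Cauchy subsequence of $(z_{t_i})$. $\square$

**Theorem 5.4.** *Assume $V=L$. There is a separable Banach space with an unconditional basis that contains no critical tree and is not weakly epi-compact.*

**Proof.** Under $V=L$ there is a function $\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ whose graph is coanalytic and has no perfect subset [17, Section 5A]. Restrict it to $\Delta$, embed its range space in $\Delta$, and interleave the digits of the two coordinates. We obtain a coanalytic $C\subset\Delta$ with no perfect subset, such that every 0-1 sequence equals $(\gamma(2n))_n$ for some $\gamma\in C$.

By Proposition 5.3, $X_C$ contains no critical tree. Put
$$A_n=\{e_t+h(t)e_\emptyset:\ |t|=2n+1,\ t(2n)=0\}.$$
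Given $M$, choose $\gamma\in C$ such that both sets $M_i=\{n\in M:\gamma(2n)=i\}$ are infinite. By Lemma 5.1, $x=h(\gamma)e_\emptyset$ belongs to $\operatorname{Ls}_{M_0}A_n$.

Suppose $e_{t_k}+h(t_k)e_\emptyset\rightharpoonup x$ along indices in $M_1$. The coordinate at $\emptyset$ gives $h(t_k)\to h(\gamma)$. Hence $t_k\to\gamma$ and $e_{t_k}\rightharpoonup0$. But no $t_k$ lies on $\gamma$, so a subsequence is an antichain. The characteristic function of this antichain is a bounded functional, which contradicts $e_{t_k}\rightharpoonup0$. $\square$

## 6. Weak epi-compactness of integral functionals

Let $(\Omega,\Sigma,\mu)$ be a probability space with $L^1(\mu)$ separable, and let $E$ be a separable Banach space not containing $\ell_1$. Let $f_n:\Omega\times E\to\mathbb R$ be jointly measurable functions with
$$0\le f_n(s,\xi)\le a(s)+b\|\xi\|,$$
where $a\in L^1(\mu)$ and $b\ge0$. For $u\in L^1(\mu;E)$ and $A\in\Sigma$, put
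$$I_n(u,A)=\int_Af_n(s,u(s))\,d\mu,\qquad G(u,A)=\int_A(a+b\|u\|)\,d\mu.$$

**Theorem 6.1.** *Under these assumptions there is $M$ such that, for every $A\in\Sigma$, the functionals $I_n(\cdot,A)$ weakly epi-converge along $M$ to a functional $I(\cdot,A)$. For each $u$, $I(u,\cdot)$ is a measure dominated by $G(u,\cdot)$. If $E^*$ is separable, $M$ can be chosen so that the convergence is full.*

**Proof.** Write $I^N(\cdot,A)=\operatorname{li}_NI_n(\cdot,A)$. If $u_k\rightharpoonup u$, then $u_k1_B+u1_{\Omega\setminus B}\rightharpoonup u$. Hence, for all $N$,
$$I^N(u,A)\le I^N(u,B)+G(u,A\setminus B).\tag{6.1}$$
The same inequality holds with $\operatorname{ls}_N$ in place of $\operatorname{li}_N$. By Corollary 4.2 and a diagonal argument, there is $M$ along which the required convergence holds for all sets in a countable dense subfamily of $\Sigma$. By (6.1), it holds for every $A\in\Sigma$.

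Let $A$ and $B$ be disjoint. The inequality $I(u,A\cup B)\ge I(u,A)+I(u,B)$ follows from the definition of $\operatorname{li}_M$. Conversely, take $r>I(u,A)$ and $r'>I(u,B)$. By (1.1), there are $N\in[M]$ and $u_n\rightharpoonup u$, $n\in N$, with $I_n(u_n,A)<r$. By (1.1) again, there are $N'\in[N]$ and $u_n'\rightharpoonup u$, $n\in N'$, with $I_n(u_n',B)<r'$. The sequence $u_n1_A+u_n'1_{\Omega\setminus A}$, $n\in N'$, shows that $I(u,A\cup B)\le r+r'$.

Thus $I(u,\cdot)$ is finitely additive. Since $0\le I\le G$, it is a measure. $\square$

**Remark.** Theorem 4.1 of [6] concerns Mosco limits of functionals that are measures in the set variable, on a separable reflexive space, and rests on weak equi-lower semicontinuity. Theorem 6.1 gives a weaker type of convergence and is restricted to local functionals. In return, it needs no semicontinuity, convexity, coercivity or reflexivity.

## REFERENCES

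1. G. Anzellotti, S. Baldo and D. Percivale, *Dimension reduction in variational problems, asymptotic development in Γ-convergence and thin structures in elasticity*, Asymptotic Anal. 9, 61–100 (1994).
2. S. A. Argyros and I. Deliyanni, *Banach spaces of the type of Tsirelson*, preprint (1992).
3. S. A. Argyros, P. Dodos and V. Kanellopoulos, *A classification of separable Rosenthal compacta and its applications*, Dissertationes Math. 449 (2008); arXiv:0805.2032.
4. H. Attouch, *Variational Convergence for Functions and Operators*, Pitman (1984).
5. A. Avilés, G. Plebanek and J. Rodríguez, *Tukey classification of some ideals on ω and the lattices of weakly compact sets in Banach spaces*, arXiv:1406.5526.
6. A. Bagh, *On the epi-compactness of equi-lower semi-continuous functions*, Humboldt University, Berlin.
7. J. Bourgain, *An averaging result for $l^1$-sequences and applications to weakly conditionally compact sets in $L^1_X$*, Israel J. Math. 32, 289–298 (1979).
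8. J. Bourgain, D. H. Fremlin and M. Talagrand, *Pointwise compact sets of Baire-measurable functions*, Amer. J. Math. 100, 845–886 (1978).
9. R. Correa, P. Pérez-Aros and J. P. Santander, *Duality for the Γ-convergence of convex functions*, arXiv:2509.21863.
10. G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser (1993).
11. W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. 17, 311–327 (1974).
12. L. Harrington and A. S. Kechris, *On the determinacy of games on ordinals*, Ann. Math. Logic 20, 109–154 (1981).
13. A. S. Kechris, *Classical Descriptive Set Theory*, Springer (1995).
14. O. Kurka, *Tsirelson-like spaces and complexity of classes of Banach spaces*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. 112 (2018).
15. A. R. D. Mathias, *Happy families*, Ann. Math. Logic 12, 59–111 (1977).
16. E. Michael, *$\aleph_0$-spaces*, J. Math. Mech. 15, 983–1002 (1966).
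17. Y. N. Moschovakis, *Descriptive Set Theory*, second edition, Amer. Math. Soc. (2009).
18. A. Pełczyński, *On Banach spaces containing $L_1(\mu)$*, Studia Math. 30, 231–246 (1968).
19. H. P. Rosenthal, *A characterization of Banach spaces containing $l^1$*, Proc. Nat. Acad. Sci. U.S.A. 71, 2411–2413 (1974).
20. H. P. Rosenthal, *Point-wise compact subsets of the first Baire class*, Amer. J. Math. 99, 362–378 (1977).
21. G. Schlüchtermann and R. F. Wheeler, *On strongly WCG Banach spaces*, Math. Z. 199, 387–398 (1988).
22. J. Silver, *Every analytic set is Ramsey*, J. Symbolic Logic 35, 60–64 (1970).
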